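\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\SD}{\textsf{SD}}
\newcommand{\CCM}{\textsf{CCM}}
\newcommand{\RCM}{\textsf{RCM}}

\title{On the Finite Time Convergence of Coordinate Descent\\ without Smoothness or Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordinate descent can stall when the nonsmooth part of a convex objective
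couples the coordinates. The black box methods that replace it converge at the
rate $1/\sqrt{k}$, and faster rates have required an explicit description of the
objective. We overcome both obstacles for objectives that are isotone and
diagonally dominant, also known as $L^\natural$-convex functions. For every
Lipschitz function of $d$ variables in this class, a randomized coordinate method
reaches error $O(\log(dk)/k)$ after $k$ sweeps, using only partial derivatives
and one-dimensional searches. On the same class, any method based on full
subgradients needs $\Omega(d)$ of them for an accuracy that the coordinate method
attains in $O(\log d)$ sweeps. The method usually moves a coordinate across its
one-dimensional minimum to the point of equal objective value. Isotonicity bounds
the error by the cost of the exceptional moves, and a change of measure shows
that this cost is small.
\end{abstract}

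\section{Introduction}
\label{sec:intro}

Many estimators in machine learning encourage related parameters to take equal
values. The fused Lasso, total variation denoising and graph based
semi-supervised learning all minimize objectives of the form
\begin{equation}
\label{eq:fused}
\sum_{j=1}^d \ell_j(x_j) + \lambda\|x\|_1 + \sum_{i<j} w_{ij}|x_i-x_j| ,
\end{equation}
with convex losses $\ell_j$ and weights $w_{ij}\ge 0$. Coordinate descent handles
the separable penalty $\|x\|_1$ well, but the last term defeats it. Once two
coordinates are tied, it may be profitable to move them together and unprofitable
to move either one alone \citep{FHHT07}.

We regard \eqref{eq:fused} as an instance of the convex problem
\begin{equation}
\label{eq:problem}
\min_{x\in\RR^d} F(x),
\end{equation}
where $F$ may be nonsmooth and is available only through queries. We measure time
in \emph{sweeps} of $d$ coordinate steps, the usual counterpart of one gradient
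step. The subgradient method has error $O(1/\sqrt k)$ after $k$ steps, and no
first order method does better on general Lipschitz functions in high dimension
\citep{NY83}. The smoothing technique of \citet{Nes05} gives $O(1/k)$, but it
needs an explicit representation of $F$ as a maximum.

Our starting point is the work of \citet{ST10} on objectives $f+\lambda\|x\|_1$
with smooth $f$. They showed that if the gradient step of $f$ is \emph{isotone},
meaning that it preserves the componentwise order, then cyclic coordinate descent
from a suitable starting point is never worse than gradient descent. It therefore
inherits the rate of gradient descent. Their comparison invites a stronger
question. Can isotonicity give a coordinate method a rate that no gradient method
has?

We show that it can, once smoothness is dropped. Suppose that $F$ is isotone and
diagonally dominant (Assumption~\ref{asmp:iso}), that it has a minimizer in
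$[-R,R]^d$, and that its $j$th partial derivative is never below $-G_j$. Let
$G=\sum_j G_j$. We give a coordinate method whose output after $k$ sweeps
satisfies, with high probability,
\begin{equation}
\label{eq:headline}
F(\hat x)-\min F = O\!\left(\frac{GR\,\log(dk)}{k}\right).
\end{equation}
The method does not smooth $F$ and knows nothing about its form. Under the same
hypotheses, every method that uses values and full subgradients can be left with
error $GR/4$ after nearly $d/8$ queries. We also obtain the rate $k^{-(1+\nu)}$,
up to logarithms, when the gradient is H\"older continuous with exponent $\nu$.

The method lowers all coordinates at a common speed and raises them one at a
time. A raised coordinate is normally \emph{reflected}: it passes over its
one-dimensional minimum and stops where $F$ regains its previous value. Only when
the minimum is unusually deep does it stop near the bottom. The analysis has two
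independent parts. In a frame that moves with the common speed the iterates are
monotone, and isotonicity then bounds the error by the depths of the deep moves
that are about to occur. Moreover, coordinates are chosen so that reflections and
the common motion together preserve the measure $e^{-F/\theta}dx$, for a small
$\theta>0$. This limits the total depth of the deep moves to a constant multiple
of the initial error.

The scope of the result should be kept in mind. We need neither smoothness nor a
special starting point, but we add diagonal dominance to the hypothesis of Saha
and Tewari. Our coordinates are chosen at random, and our comparison with
gradient methods concerns worst case rates and not individual iterates.

\paragraph{Related Work}
For smooth objectives, rates for cyclic methods without isotonicity were obtained
by \citet{BT13}; see \citet{SY21} and \citet{KGHN25} for lower bounds. The
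classical theory for nonsmooth objectives requires the nonsmooth part to be
separable \citep{Tseng01}. Without separability, randomized coordinate
subgradient methods \citep{DL15} and gradient free methods \citep{NS17} have rate
$1/\sqrt k$. Coordinate methods with rate $1/k$, such as that of \citet{ATFC17},
use an explicit composite representation. Auction methods \citep{Ber88} escape
ties by overshooting, in the explicit setting of network problems. Cutting plane
methods use $\tilde O(d^2)$ evaluations \citep{LSV18}, so they are preferable to
our method when the relative accuracy is below about $1/d$.

Our class is that of $L^\natural$-convex functions \citep{Mur03}, which includes
the Lov\'asz extensions of submodular set functions. For set functions,
\citet{CLSW17} and \citet{ALS20} gave methods based on sampled subgradients, the
latter using $\tilde O(d/\varepsilon^2)$ evaluations for relative accuracy
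$\varepsilon$; \citet{CGJS23} study the parallel version. We obtain $\tilde
O(d/\varepsilon)$ queries to the convex function itself. To our knowledge, no
published black box method for this class combines a nearly linear dependence on
$d$ with a dependence on $\varepsilon$ better than $\varepsilon^{-2}$. One query
to a Lov\'asz extension can cost $d$ queries to the set function, so we claim no
improvement in the set function model.

Several of our ingredients are borrowed. Lemma~\ref{lem:path} is the greedy
inequality of \citet{Edm70}, in the form for products of intervals used by
\citet{Bach19}. Reflection is the extreme case of successive over-relaxation
\citep{Young54}, and is used for sampling in lattice field theory \citep{Cre87}.
Triggering events at a rate given by one sign of a derivative, and using
translations to keep all moves in one direction, come from rejection free and
event chain Monte Carlo \citep{BKW09,PW12,MKK14}. Bounding dissipated energy
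through its exponential moment is in the spirit of \citet{Jar97}. The lower bound
for subgradient methods is a variant of one in \citet{CLSW17}. What is new is the
algorithm that combines these ideas, together with its rate.

\paragraph{Outline}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:algs} recalls two
standard algorithms and presents ours. Section~\ref{sec:analysis} states the
assumption on $F$ and carries out the two parts of the analysis.
Section~\ref{sec:rates} turns them into convergence rates and compares these with
what subgradient methods can achieve. Section~\ref{sec:conclusion} lists open
questions. The appendix reduces each step of the algorithm to a few scalar
queries.

\section{Preliminaries and Notation}
\label{sec:prelim}

Subscripts denote coordinates and parenthesized superscripts denote iterates. We
write $[d]=\{1,\ldots,d\}$, $[a]_+=\max(a,0)$ and $[a]_-=\max(-a,0)$. These
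operations act on vectors componentwise, as do inequalities, the minimum $\wedge$
and the maximum $\vee$. The all ones vector is $\one$, and $x[j\leftarrow\alpha]$
is $x$ with its $j$th coordinate replaced by $\alpha$.

Throughout, $F:\RR^d\to\RR$ is convex and has a minimizer $x^\star$ with
$\|x^\star\|_\infty\le R$, where $R>0$ is known. We put $F^\star=F(x^\star)$. The
subdifferential is $\partial F(x)$, and $\partial_jF(x)$ is the \emph{right}
partial derivative. Thus $\partial_jF(x)\ge g_j$ for each $g\in\partial F(x)$.

\begin{definition}
A \emph{slope bound} for $F$ is a function $\mathcal G$ such that
$\|[g]_-\|_1\le \mathcal G(\Delta)$ whenever $g\in\partial F(x)$ and
$F(x)\le F^\star+\Delta$.
\end{definition}

Only negative slopes are restricted. If $F$ is $G$-Lipschitz with respect to
$\|\cdot\|_\infty$, the constant $G$ is a slope bound.

\begin{definition}
A function $\Phi:\RR^D\to\RR$ is \emph{submodular} if
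$\Phi(q\wedge q')+\Phi(q\vee q')\le\Phi(q)+\Phi(q')$ for all $q,q'$.
\end{definition}

Applied to the points $q[i\leftarrow\beta]$ and $q'[i\leftarrow\alpha]$, the
definition gives
\begin{equation}
\label{eq:decdiff}
\Phi(q[i\leftarrow\beta])-\Phi(q[i\leftarrow\alpha])\ \ge\
\Phi(q'[i\leftarrow\beta])-\Phi(q'[i\leftarrow\alpha])
\qquad\text{for } q\le q',\ \alpha\le\beta .
\end{equation}
In words, raising one coordinate is cheaper when the others are higher.

\section{Algorithms}
\label{sec:algs}

Our baseline is Subgradient Descent (\SD). When all subgradients satisfy
$|g_j|\le G_j$, it runs for $k$ steps from $x^{(0)}=0$ with the update
\[
x^{(n+1)}_j = x^{(n)}_j-\frac{R}{G_j\sqrt k}\,g^{(n)}_j,
\qquad g^{(n)}\in\partial F(x^{(n)}).
\]
The classical analysis \citep{NY83}, carried out in the norm
$(\sum_jG_jx_j^2)^{1/2}$, gives the following guarantee. We use it only for
comparison.

\begin{theorem}
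\label{thm:sd}
With $G=\sum_jG_j$, the average $\bar x$ of $x^{(0)},\ldots,x^{(k-1)}$ satisfies
$F(\bar x)-F^\star\le GR/\sqrt k$.
\end{theorem}

Cyclic Coordinate Minimization (\CCM) minimizes $F$ exactly over each coordinate
in turn. It has no guarantee in our setting. For example, on
$2|x_1-x_2|+|x_1-1|+|x_2-1|$ it never leaves the origin, although the minimizer
is $(1,1)$. Two tied coordinates can advance only by repeatedly overtaking each
other, and exact minimization never overtakes.

Reflected Coordinate Minimization (\RCM) is designed to keep such overtaking
alive. It works in epochs, each of which halves an upper bound $\Delta$ on the
error. To keep its iterates bounded, an epoch uses the objective
\[
F_\Delta(x)=F(x)+\frac{\Delta}{R}\,W(x),\qquad
W(x)=\big[\max_jx_j-R\big]_+ + \big[-R-\min_jx_j\big]_+ .
\]
The minimum of $F_\Delta$ is still $F^\star$ and is attained at $x^\star$. Given a
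failure probability $\delta\in(0,1)$ and a number
\begin{equation}
\label{eq:Gamma}
\Gamma\ \ge\ \mathcal G(4\Delta)+\Delta/R ,
\end{equation}
the parameters of the epoch are
\begin{equation}
\label{eq:params}
\kappa=\frac{d\,\Gamma R}{\Delta},\quad
\Lambda=4\ln\frac{20000\,\kappa}{\delta},\quad
A=\frac{\Delta}{8d},\quad
\theta=\frac A\Lambda,\quad
\sigma=\frac\theta\Gamma,\quad
N=\left\lceil\frac{160R}{\sigma}\right\rceil=\lceil1280\,\kappa\Lambda\rceil .
\end{equation}
We have not tried to optimize the constants.

\begin{algorithm}[ht]
\caption{One epoch of Reflected Coordinate Minimization (\RCM)}
\label{alg:rcm}
\begin{algorithmic}
\STATE Input: a point $x$ with $F_\Delta(x)\le F^\star+\Delta$.
\STATE Initialize: $x^{(0)}\leftarrow x-\sigma U$ with $U$ uniform on $[0,1]^d$, and $t_0\leftarrow0$.
\FOR{$n=0,1,\ldots,N-1$}
\STATE Select $j\in[d]$ with probability $[\partial_jF_\Delta(x^{(n)})]_-/\Gamma$, and nothing with the remaining probability.
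\STATE $y^{(n)}\leftarrow x^{(n)}$
\IF{a coordinate $j$ was selected}
\STATE Let $\varphi(\alpha)=F_\Delta(x^{(n)}[j\leftarrow\alpha])$ and $a\leftarrow\varphi(x^{(n)}_j)-\min\varphi$.
\STATE If $a\le A$, set $b\leftarrow a$ (a \emph{shallow} move). Otherwise draw $b$ uniformly from $(0,\theta)$ (a \emph{deep} move).
\STATE $y^{(n)}_j\leftarrow$ the largest $\alpha$ with $\varphi(\alpha)=\min\varphi+b$
\ENDIF
\STATE Draw $s_n$ from the exponential distribution with mean $\sigma$.
\STATE $x^{(n+1)}\leftarrow y^{(n)}-s_n\one$ and $t_{n+1}\leftarrow t_n+s_n$
\ENDFOR
\STATE Let $n_0=0$, and let $n_{i+1}$ be the first $n$ with $t_n\ge t_{n_i}+5R$.
\STATE Output: the point with least $F_\Delta$ among those of $x^{(n_0)},\ldots,x^{(n_{12})}$ that exist.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:rcm} describes one epoch. Because of $W$, the function
$\varphi$ tends to infinity in both directions, so every move is well defined. A
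move always increases its coordinate. Along the way the objective first falls by
the \emph{depth} $a$ and then rises by $b$, where
\begin{equation}
\label{eq:ab}
b\le\min(a,A).
\end{equation}
A shallow move leaves the objective unchanged, while a deep move is almost a
\CCM\ step. We call the subtraction of $s_n\one$ the \emph{drift}. It takes
constant time if one stores $x^{(n)}+t_n\one$ in place of $x^{(n)}$.

The selection probabilities sum to at most one when
$F_\Delta(x^{(n)})\le F^\star+4\Delta$ (Lemma~\ref{lem:K}). Elsewhere the rule
may behave arbitrarily. It is a randomized version of the greedy rule used by
\citet{WL08}, but it does not require the whole gradient. Suppose that
$\partial_jF\ge-G_j$ everywhere, with $G_j\ge0$, and take
$\Gamma=\sum_jG_j+\Delta/R$. Put $\omega_j=G_j$, and add $\Delta/R$ to $\omega_j$
for one index $j$ at which $x_j$ is smallest. Then
$[\partial_jF_\Delta(x)]_-\le\omega_j$ for all $j$. We can therefore propose $j$
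with probability $\omega_j/\Gamma$ and accept it with probability
$[\partial_jF_\Delta(x)]_-/\omega_j$. This costs \emph{one partial derivative}.
Appendix~\ref{app:sampler} treats the case where no such bounds $G_j$ are
available.

As is customary for \CCM, we first assume that the one-dimensional search in a
move is exact. Appendix~\ref{app:search} replaces it by a logarithmic number of
evaluations.

\section{Analysis}
\label{sec:analysis}

Besides convexity we make a single structural assumption.

\begin{assumption}
\label{asmp:iso}
The function $(p,t)\mapsto F(p-t\one)$ is submodular on $\RR^{d+1}$.
\end{assumption}

For twice continuously differentiable $F$, this says that the Hessian has
nonpositive off-diagonal entries and nonnegative row sums. When $\nabla F$ is
$L$-Lipschitz, the first condition is the isotonicity of $x\mapsto x-\nabla
F(x)/L$ assumed by \citet{ST10}. The second is diagonal dominance.

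The assumption is preserved under sums. It holds for every convex function of a
single $x_j$ or of a difference $x_i-x_j$, and hence for \eqref{eq:fused}. It
holds for log-sum-exp functions and for Lov\'asz extensions of submodular set
functions. Every isotone convex quadratic satisfies it after the coordinates are
rescaled by a Perron vector of each irreducible block of its matrix. Finally it
holds for $W$, and therefore passes from $F$ to $F_\Delta$. Indeed,
\[
W(p-t\one)=\max(p_1-R,\ldots,p_d-R,t)-\min(p_1+R,\ldots,p_d+R,t),
\]
and both the maximum and the negated minimum are submodular.

For the rest of this section fix an epoch, and define
\[
H=F_\Delta-F^\star,\qquad
Q_n=\text{the sum of the depths of the deep moves in steps }0,\ldots,n-1 .
\]

\subsection{Comparison: the Iterates vs.\ the Minimizer}

This part of the analysis is deterministic. Let $P^0\le P^1\le\cdots\le P^r$ be
points of $\RR^D$ such that $P^{l+1}$ differs from $P^l$ at most in coordinate
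$i_l$. Given $\Phi:\RR^D\to\RR$, define
\[
\psi_i(\alpha)=\sum_{l\,:\,i_l=i}\Big(
\Phi\big(P^l[i\leftarrow P^{l+1}_i\wedge\alpha]\big)
-\Phi\big(P^l[i\leftarrow P^{l}_i\wedge\alpha]\big)\Big).
\]
This is the total change in $\Phi$ caused by coordinate $i$ up to the moment when
it reaches the value $\alpha$.

\begin{lemma}
\label{lem:path}
If $\Phi$ is submodular and $P^0\le w\le P^r$, then
$\Phi(w)\ge\Phi(P^0)+\sum_i\psi_i(w_i)$. Equality holds if $w$ is one of the
points $P^l$.
\end{lemma}

\begin{proof}
We have $\Phi(w)-\Phi(P^0)=\sum_l\big(\Phi(P^{l+1}\wedge w)-\Phi(P^l\wedge
w)\big)$. By \eqref{eq:decdiff} with $q=P^l\wedge w$ and $q'=P^l$, the $l$th term
is at least the $l$th term in the definition of $\psi_{i_l}(w_{i_l})$. This
proves the inequality. If $w=P^{l'}$, the latter term equals
$\Phi(P^{l+1})-\Phi(P^l)$ for $l<l'$ and vanishes for $l\ge l'$, which gives
equality.
\end{proof}

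\begin{lemma}
\label{lem:compare}
Suppose that Assumption~\ref{asmp:iso} holds, and let $n<m$ satisfy
\begin{equation}
\label{eq:sandwich}
x^{(0)}\ \le\ x^\star+t_n\one\ \le\ x^{(m)}+t_m\one .
\end{equation}
Then $H(x^{(n)})\le dA+Q_m-Q_n$.
\end{lemma}

\begin{proof}Let $\Phi(p,t)=H(p-t\one)$ and $p^{(l)}=x^{(l)}+t_l\one$. In the variables
$(p,t)$, a move increases one coordinate of $p$, and a drift increases $t$ and
leaves $p$ fixed. The first $m$ steps therefore form a path as in
Lemma~\ref{lem:path}. By \eqref{eq:sandwich}, the point
$w=(x^\star+t_n\one,\,t_n)$ lies between its endpoints, and $\Phi(w)=0$. Apply
the lemma to $w$, and with equality to $(p^{(n)},t_n)$. The two points have the
same last coordinate, so subtraction gives
\begin{equation}
\label{eq:split}
H(x^{(n)})\le\sum_{j=1}^d\big(\psi_j(p^{(n)}_j)-\psi_j(w_j)\big).
\end{equation}

Fix $j$. Its moves divide $[p^{(0)}_j,p^{(m)}_j]$ into consecutive intervals, and
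$p^{(n)}_j$ is one of the division points. On each interval, $\psi_j$ falls by the
depth $a$ of the move and then rises by $b$. The $j$th term of \eqref{eq:split}
vanishes if $w_j=p_j^{(n)}$, which leaves two cases.
\begin{description}
\item[Case (1): $w_j<p^{(n)}_j$.] Between $w_j$ and the end of its interval,
$\psi_j$ increases by at most $b\le A$. Across each later interval it changes by
$b-a\le0$, by \eqref{eq:ab}. The $j$th term is therefore at most $A$.
\item[Case (2): $w_j>p^{(n)}_j$.] The moves leading from $p^{(n)}_j$ to $w_j$
occur in steps $n,\ldots,m-1$, and only the last may be incomplete. A deep move,
complete or not, lowers $\psi_j$ by at most its depth. A complete shallow move
does not change $\psi_j$, and an incomplete one lowers it by at most $A$. So the
$j$th term is at most $A$ plus the depths of the deep moves of coordinate $j$ in
these steps.
\end{description}
Summing over $j$ proves the claim.
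\end{proof}

The bound does not depend on the number of shallow moves. This is what lets us
take many steps without accumulating error.

\subsection{The Total Depth of the Deep Moves}

It remains to bound $Q_N$. The initial error gives no immediate bound, because
the drift can increase $H$ and so pay for new deep moves. The selection rule is
chosen to prevent this. Assumption~\ref{asmp:iso} plays no role in this
subsection. Let
\[
K=\{x:H(x)\le4\Delta\},\qquad \pi(x)=e^{-H(x)/\theta}.
\]

\begin{lemma}
\label{lem:K}
The set $K$ is convex and contained in $[-5R,5R]^d$, and
$\sum_j[\partial_jH]_-\le\Gamma$ on $K$. If $u\ge0$ and
$H(x)+\Gamma\|u\|_\infty\le4\Delta$, then $H(x-u)\le H(x)+\Gamma\|u\|_\infty$.
\end{lemma}

\begin{proof}
The first claim follows from convexity of $H$ and the inequality
\begin{equation}
\label{eq:wall}
H(x)\ge\frac\Delta R\,\big[\|x\|_\infty-R\big]_+ .
\end{equation}
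The negative part of a subgradient of $W$ has $\ell_1$ norm at most one. By
\eqref{eq:Gamma}, every subgradient $g$ of $H$ at a point of $K$ thus has
$\|[g]_-\|_1\le\Gamma$, which gives the second claim. It also shows that
$\tau\mapsto H(x-\tau u)$ has right derivative at most $\Gamma\|u\|_\infty$ as
long as $x-\tau u\in K$. This function therefore cannot exceed $4\Delta$ on
$[0,1]$, and the third claim follows.
\end{proof}

Let $E_n$ be the event that all of
$x^{(0)},y^{(0)},x^{(1)},\ldots,y^{(n-1)},x^{(n)}$ lie in $K$. We follow the law
of $x^{(n)}$ on this event, giving each trajectory an exponentially large weight
for its deep moves:
\[
\mu_n(S)=\EE\big[e^{Q_n/(2\theta)}\,;\ E_n,\ x^{(n)}\in S\big].
\]

\begin{lemma}
\label{lem:density}
Let $\eta=2e^{2-\Lambda/2}$. For each $n\le N$, the measure $\mu_n$ is supported
on $K$ and has a density bounded by $(1+\eta)^n\,\sigma^{-d}e^{1+\Delta/\theta}\,\pi$.
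\end{lemma}

\begin{proof}
The point $x^{(0)}$ has density $\sigma^{-d}$ on a cube, and
$H\le\Delta+\Gamma\sigma=\Delta+\theta$ on that cube by Lemma~\ref{lem:K}. This
settles $n=0$. The measure $\mu_{n+1}$ is the image of $\mu_n$ under a fixed
nonnegative kernel. It therefore suffices to show that this kernel takes the
density $\pi$ on $K$ to a density at most $(1+\eta)\pi$. We treat the move and
the drift in turn.

\emph{The move.} The mass for which nothing is selected stays in place, with
density
\begin{equation}
\label{eq:stay}
\pi\Big(1-\frac1\Gamma\sum_j[\partial_jH]_-\Big)\ \ge\ 0 .
\end{equation}
The mass for which $j$ is selected has density $\pi[\partial_jH]_-/\Gamma$, and it
moves along lines parallel to the $j$th axis. Fix such a line meeting $K$. Let
$\varphi$ be the restriction of $H$ to it, and put $\varphi_0=\min\varphi$ and
$c=e^{-\varphi_0/\theta}/\Gamma$. To the left of its minimizers $\varphi$ is
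strictly decreasing and locally Lipschitz. There the substitution
$a=\varphi(\alpha)-\varphi_0$ identifies
\[
\Gamma^{-1}e^{-\varphi/\theta}[\varphi']_-\,d\alpha
\qquad\text{with}\qquad c\,e^{-a/\theta}\,da .
\]
To the right of the minimizers, the substitution $b=\varphi(\alpha)-\varphi_0$
likewise identifies
\[
\Gamma^{-1}e^{-\varphi/\theta}[\varphi']_+\,d\alpha
\qquad\text{with}\qquad c\,e^{-b/\theta}\,db .
\]
Shallow moves have $b=a$ and carry no weight. They contribute at most
$ce^{-b/\theta}$ to the density of $b$. Deep moves carry the weight
$e^{a/(2\theta)}$, so their total weighted mass is at most
\[
c\int_A^\infty e^{-a/(2\theta)}\,da=2\theta c\,e^{-\Lambda/2}.
\]
This mass is spread uniformly over $(0,\theta)$, where it contributes at most
$2ce^{-\Lambda/2}\le\eta\,ce^{-b/\theta}$. By Fubini's theorem, the moves of
coordinate $j$ thus produce a density at most
$(1+\eta)\pi[\partial_jH]_+/\Gamma$. We add these densities to \eqref{eq:stay}
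and conclude that the weighted density of $y^{(n)}$ on $K$ is at most
$(1+\eta)\rho$, where
\[
\rho=\pi\Big(1+\frac1\Gamma\sum_j\partial_jH\Big).
\]

\emph{The drift.} The function $H$ is locally Lipschitz and differentiable almost
everywhere. Since $\sigma/\theta=1/\Gamma$, for almost every $x$ and almost every
$s$ we have
\[
\frac{d}{ds}\Big(e^{-s/\sigma}\pi(x+s\one)\Big)
=-\frac{1}{\sigma}\,e^{-s/\sigma}\rho(x+s\one).
\]
For $x\in K$, the set of $s\ge0$ with $x+s\one\in K$ is an interval $[0,\bar s]$.
After the drift, the density at almost every $x\in K$ is therefore at most
\[
(1+\eta)\int_0^{\bar s}\frac{e^{-s/\sigma}}{\sigma}\,\rho(x+s\one)\,ds
=(1+\eta)\Big(\pi(x)-e^{-\bar s/\sigma}\pi(x+\bar s\one)\Big)
\le(1+\eta)\,\pi(x). \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:good}
With probability at least $1-\delta$ we have $t_N\ge80R$, $s_n\le R$ for all
$n<N$, and
\begin{equation}
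\label{eq:budget}
Q_n+H(x^{(n)})\le\tfrac52\Delta\qquad\text{for all } n\le N .
\end{equation}
\end{lemma}

\begin{proof}
Since $\kappa\ge d\ge1$, we have $\Lambda\ge39$ and $e^{\Lambda/4}\ge\Lambda$.
Hence $e^{\Lambda/2}\ge20000\,\kappa\Lambda/\delta\ge15(N+1)/\delta$. In
particular $\eta N\le1$ and $10R/\sigma=80\kappa\Lambda\le e^{\Lambda/2}$. The
volume of $K$ is at most $(10R)^d$, and $e^{H/(2\theta)}\pi\le1$. So
Lemma~\ref{lem:density} gives
\begin{equation}
\label{eq:moment}
\EE\Big[e^{(Q_n+H(x^{(n)}))/(2\theta)}\,;\ E_n\Big]
\le(1+\eta)^N e^{1+\Delta/\theta}\Big(\frac{10R}\sigma\Big)^d
\le\exp\Big(2+\frac\Delta\theta+\frac{d\Lambda}2\Big).
\end{equation}
Now $\Delta/\theta=8d\Lambda$, so that $5\Delta/(4\theta)=\Delta/\theta+2d\Lambda$.
Markov's inequality yields
\begin{equation}
\label{eq:markov}
\Pr\big(E_n,\ Q_n+H(x^{(n)})>\tfrac52\Delta\big)\le e^{2-3d\Lambda/2}\le e^{-\Lambda}.
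\end{equation}
For the drifts, $\Pr(s_n>\Delta/\Gamma)=e^{-\Delta/\theta}\le e^{-\Lambda}$ and
\[
\Pr(t_N<80R)\le\Pr(t_N<N\sigma/2)\le e^{N/2}\,\EE e^{-t_N/\sigma}
=(\sqrt e/2)^N\le e^{-\Lambda}.
\]
The union of all these events has probability at most
$2(N+1)e^{-\Lambda}\le\delta$. Suppose that none occurs. Then
$s_n\le\Delta/\Gamma\le R$, and we show by induction that every $E_n$ holds. We
already know this for $E_0$. If $E_n$ holds, then so does the inequality in
\eqref{eq:budget} for this $n$, and $H(y^{(n)})\le H(x^{(n)})\le\frac52\Delta$.
Lemma~\ref{lem:K} gives $H(x^{(n+1)})\le\frac72\Delta$, so $E_{n+1}$ holds.
\end{proof}

\section{Convergence Rates}
\label{sec:rates}

We now combine the two parts. A large error forces deep moves soon afterwards, and
the budget for deep moves is limited.

\begin{lemma}
\label{lem:epoch}
Under Assumption~\ref{asmp:iso}, the output $x'$ of Algorithm~\ref{alg:rcm}
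satisfies $F_\Delta(x')\le F^\star+\Delta/2$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
We work on the event of Lemma~\ref{lem:good}. Since $s_n\le R$, we have
$t_{n_i}\le6iR$, and since $t_N\ge80R$, the indices $n_1,\ldots,n_{13}$ all
exist. By \eqref{eq:wall} and \eqref{eq:budget}, every iterate satisfies
$\|x^{(n)}-x^\star\|_\infty\le5R$. For $1\le i\le12$ we have $t_{n_i}\ge5R$ and
$t_{n_{i+1}}-t_{n_i}\ge5R$, so \eqref{eq:sandwich} holds with $n=n_i$ and
$m=n_{i+1}$. The twelve differences $Q_{n_{i+1}}-Q_{n_i}$ sum to at most
$\frac52\Delta$, and one of them is therefore at most $\Delta/4$. For that $i$,
Lemma~\ref{lem:compare} gives
$H(x^{(n_i)})\le dA+\Delta/4=3\Delta/8$.
\end{proof}

The full algorithm starts from any $x\in[-R,R]^d$ and any
$\Delta_0\ge F(x)-F^\star$. For a target accuracy $\varepsilon<\Delta_0$, it runs
$I=\lceil\log_2(\Delta_0/\varepsilon)\rceil$ epochs in succession. Epoch
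$i=0,\ldots,I-1$ uses $\Delta_i=2^{-i}\Delta_0$, failure probability $\delta/I$
and equality in \eqref{eq:Gamma}. From now on $\delta\le1/2$, and the constants in
$O(\cdot)$ are absolute.

\begin{theorem}
\label{thm:general}
Let $F$ satisfy Assumption~\ref{asmp:iso} and have slope bound $\mathcal G$. With
probability at least $1-\delta$, \RCM\ returns a point $\hat x$ with
$F(\hat x)-F^\star\le\varepsilon$. Its number of steps is
\[
O\Big(\sum_{i<I}\kappa_i\log\frac{\kappa_iI}\delta\Big),\qquad\text{where}\quad
\kappa_i=d\Big(1+\frac{R\,\mathcal G(4\Delta_i)}{\Delta_i}\Big).
\]
\end{theorem}

\begin{proof}
The input to the first epoch is valid because $W(x)=0$. Since
$F\le F_{\Delta/2}\le F_\Delta$, a successful epoch provides a valid input to the
next, and the last one returns a point with error at most
$\Delta_I\le\varepsilon$. Now use Lemma~\ref{lem:epoch}, a union bound and the
value of $N$ in \eqref{eq:params}.
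\end{proof}

The Lipschitz case is our main result. It gives the rate \eqref{eq:headline}.

\begin{theorem}
\label{thm:main}
Let $F$ be convex, satisfy Assumption~\ref{asmp:iso} and have a minimizer in
$[-R,R]^d$. Suppose that $\partial_jF\ge-G_j$ everywhere, with $G_j\ge 0$, and put
$G=\sum_jG_j$. For $0<\varepsilon\le GR$, \RCM\ finds a point with
$F(\hat x)-F^\star\le\varepsilon$, with probability at least $1-\delta$, in
\[
O\Big(\frac{GR}\varepsilon\,\log\frac{d\,GR}{\varepsilon\delta}\Big)
\]
sweeps. Each step uses one partial derivative and at most one search along a
coordinate.
\end{theorem}

\begin{proof}
Every subgradient has $g_j\ge-G_j$, so the constant $G$ is a slope bound. Start at
$x=-R\one$. For $g\in\partial F(x)$ we have
$F(x)-F^\star\le\inner{-g}{x^\star-x}\le2GR$, so we may take $\Delta_0=2GR$. Then
$\kappa_i\le3dGR/\Delta_i$ and $\Delta_i>\varepsilon$ for $i<I$, and the sum in
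Theorem~\ref{thm:general} is dominated by a geometric series. The selection rule
is implemented as in Section~\ref{sec:algs}.
\end{proof}

By Theorem~\ref{thm:sd}, the corresponding bound for \SD\ is $(GR/\varepsilon)^2$
full subgradients, and it requires bounds on both signs of the partial
derivatives. When $F$ has some smoothness, its slopes shrink near the minimum and
\RCM\ speeds up further.

\begin{corollary}
\label{cor:holder}
Let $F$ satisfy Assumption~\ref{asmp:iso}, and let $\nu\in[0,1]$. Suppose that
$\|g-g'\|_1\le L\|x-x'\|_\infty^\nu$ for all $x\ne x'$, $g\in\partial F(x)$ and
$g'\in\partial F(x')$. For $0<\varepsilon<LR^{1+\nu}$, put
$T=(LR^{1+\nu}/\varepsilon)^{1/(1+\nu)}$. Then \RCM\ reaches accuracy
$\varepsilon$, with probability at least $1-\delta$, in $O(T\log(dT/\delta))$
sweeps. It can be implemented with an expected number
$dT\cdot\mathrm{polylog}(dT/\delta)$ of values and directional derivatives of $F$.
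\end{corollary}

\begin{proof}
By convexity, $F(x')\le F(x)+\inner{g}{x'-x}+L\|x'-x\|_\infty^{1+\nu}$ for
$g\in\partial F(x)$. Taking $x=x^\star$ and $g=0$ shows that we may start at the
origin with $\Delta_0=LR^{1+\nu}$. Next let $F(x)\le F^\star+4\Delta$, and take
$x'=x-r\operatorname{sign}(g)$ with $r=(\Delta/L)^{1/(1+\nu)}$. Since
$F(x')\ge F^\star$, we get $\|g\|_1\le5\Delta/r$. Hence
$\kappa_i\le6d\,(LR^{1+\nu}/\Delta_i)^{1/(1+\nu)}$, and Theorem~\ref{thm:general}
gives the number of sweeps. Our bound on $\|g\|_1$ is two-sided, so
Appendices~\ref{app:sampler} and~\ref{app:search} apply and give the last claim.
\end{proof}

Up to logarithms, the error after $k$ sweeps is $LR^{1+\nu}/k^{1+\nu}$. For first
order methods on general convex functions in high dimension, the optimal exponent
is $(1+3\nu)/2$ in the Euclidean norm \citep{Nes15}, and only $\nu$ over a ball of
the maximum norm \citep{GN15}.

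We finally show that Assumption~\ref{asmp:iso} cannot give a subgradient method
the guarantee of Theorem~\ref{thm:main}. By a \emph{subgradient method} we mean
any algorithm, possibly randomized, that accesses $F$ only through an oracle
returning $F(x)$ and one element of $\partial F(x)$.

\begin{theorem}
\label{thm:lower}
For every subgradient method making $k\le d/8-1$ queries, there are a function
$F$ satisfying the hypotheses of Theorem~\ref{thm:main} with $G_j=1/d$ and $R=1$,
and an oracle for it, such that the output has
$\EE F(\hat x)-F^\star\ge1/4$. On this function, \RCM\ reaches any fixed positive
accuracy in $O(\log d)$ sweeps, with probability at least $1-1/d$ and a constant
depending only on the accuracy.
\end{theorem}

\begin{proof}
Include each index in a set $S$ independently with probability $1/2$, and let
\[
F(x)=\max_{j\in S}\,[x_j]_+ +\frac1d\sum_{j=1}^d|x_j-1| ,
\]
where an empty maximum is zero. The first term satisfies
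Assumption~\ref{asmp:iso} for the same reason as $W$, and the second is separable.
Clearly $\partial_jF\ge-1/d$. Projection onto $[0,1]^d$ does not increase $F$, so
there is a minimizer in this cube. The claim about \RCM\ is thus a case of
Theorem~\ref{thm:main}. Evaluating $F$ at the indicator of the complement of $S$
gives $\EE F^\star\le\EE|S|/d=1/2$.

On a query $x$, the oracle inspects the indices in decreasing order of $x_j$,
breaking ties by index, until it meets a member of $S$ or runs out of indices.
This determines $F(x)$ and a subgradient. An index that has never been inspected
belongs to $S$ with probability $1/2$, independently of the past. Each query
therefore inspects at most two new indices in expectation.

Treat the output $\hat x$ as one more query, and let $r$ be the total number of
inspected indices, so that $\EE r\le2(k+1)\le d/4$. Let
$u=\max_{j\in S}[\hat x_j]_+$. Every uninspected index has $\hat x_j\le u$, and so
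\[
F(\hat x)\ge u+(1-r/d)\,[1-u]_+\ge1-r/d .
\]
Hence $\EE[F(\hat x)-F^\star]\ge3/4-1/2$. The same bound holds conditionally on
some value of $S$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Isotonicity was introduced into the study of coordinate descent as a way to borrow
the rate of gradient descent. We have shown that, together with diagonal
dominance, it yields more. A coordinate method can then minimize nonsmooth,
nonseparable objectives at the rate $1/k$, up to a logarithm, with black box
access alone. The subgradient method guarantees only $1/\sqrt k$, and on some
instances every subgradient method is slower by a factor of order $d/\log d$.

Several questions remain. We do not know whether diagonal dominance can be
dropped. It enters only in Lemma~\ref{lem:compare}, where it lets the drift act as
one more coordinate. Randomness enters only through the bound on the deep moves,
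and a deterministic substitute for that bound might give a cyclic method with the
same rate. We have no matching lower bound for methods that query partial
derivatives. Finally, it would be interesting to implement the moves on a Lov\'asz
extension with few queries to the underlying set function.

\appendix
\section*{Appendix}

\section{Selecting a Coordinate without Coordinatewise Bounds}
\label{app:sampler}

The selection rule can be simulated with a few directional derivatives, by the
standard devices of precision sampling \citep{AKO11} and hashing \citep{CCF02}.

\begin{lemma}
\label{lem:sampler}
Let $\|g\|_1\le\Gamma_0$, and let $m\ge6(2+\ln d)$ be an integer. Consider the
rule that selects $j$ with probability $[g_j]_-/(m\Gamma_0)$ and nothing
otherwise. It can be simulated, up to total variation distance $O(2^{-m})$, from
$O(m^2)$ inner products with $g$.
\end{lemma}

\begin{proof}
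Let $U_1,\ldots,U_d$ be independent and uniform on $(0,1)$, and put
$u_j=g_j/(\Gamma_0U_j)$. The set $J=\{j:u_j<-1\}$ contains $j$ with probability
$[g_j]_-/\Gamma_0$. Let $Z=\sum_j\min(|u_j|,1)\ge|J|$. With
$q_j=|g_j|/\Gamma_0$, we have $\EE Z=\sum_jq_j(1+\ln(1/q_j))\le2+\ln d$. The
Chernoff bound thus gives $\Pr(Z\ge z)\le2^{-z}$ for all $z\ge m$.

Draw $i$ uniformly from $[m]$, and select the $i$th element of $J$ if there is
one. No index is selected with more than its target probability, and the total
shortfall is $\EE[|J|-m]_+/m=O(2^{-m})$.

It remains to find $J$ when $Z\le m$. Assign the indices independently and
uniformly to $16m$ buckets. The sum of $u$ over a bucket is an inner product with
$g$. For a given $j$, the sum of $\min(|u_l|,1)$ over the other indices in its
bucket has mean at most $1/16$. With probability at least $3/4$ it is below
$1/4$, and then the bucket sum is within $1/4$ of $u_j$. Medians over $O(m)$
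repetitions therefore estimate all the $u_j$ to within $1/4$, except with
probability $2^{-m}$. The indices with an estimate below $-3/4$ include all of
$J$. Each has $|u_j|>1/2$, so there are at most $2m$ of them, and we read their
entries of $g$ individually.
\end{proof}

Suppose that all subgradients of $F$ on $\{F\le F^\star+4\Delta\}$ have $\ell_1$
norm at most $\mathcal G(4\Delta)$. Take
$\Gamma_0=\mathcal G(4\Delta)+2\Delta/R$ and run the epoch with
$\Gamma=m\Gamma_0$, which \eqref{eq:Gamma} allows. On $E_n$ the point $x^{(n)}$
has a density, so $H$ is almost surely differentiable there. We can therefore
apply the lemma to $g=\nabla H(x^{(n)})$, whose inner products are directional
derivatives. Coupling the simulated and exact rules step by step adds
$O(N2^{-m})$ to the failure probability of the epoch. This is at most $\delta$
for a suitable $m=O(\log(d\Gamma_0R/(\Delta\delta)))$.

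\section{Replacing the Exact One-Dimensional Search}
\label{app:search}

Suppose that $|\partial_jH|\le B$ on $K$ for all $j$, where $B\ge\Gamma$. We modify
a move from a point of $K$, whose $j$th coordinate is $\alpha_0$, as follows.
\begin{enumerate}
\item Bisect $[\alpha_0,5R]$ on the sign of $\varphi'$, down to length
$\theta/B$. The left endpoint $\alpha_1$ has $\varphi'(\alpha_1)<0$ and
$\varphi(\alpha_1)\le\min\varphi+\theta$.
\item If $\varphi(\alpha_0)-\varphi(\alpha_1)\le A$, call the move shallow and put
$h=\varphi(\alpha_0)$. Otherwise call it deep, and draw $h$ uniformly from
$(\varphi(\alpha_1),\varphi(\alpha_1)+\theta)$.
\item Let $v$ be the largest solution of $\varphi(v)=h$, and let
$\zeta=\theta/(BN)$. Move to a uniform point of $(v,v+\zeta)$.
\end{enumerate}

\begin{lemma}
\label{lem:search}
A modified move can be sampled exactly from an expected number
$O(\log(RBN/\theta))$ of values and partial derivatives. Lemma~\ref{lem:epoch}
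remains true with modified moves.
\end{lemma}

\begin{proof}
We have $\alpha\le v$ if and only if $\alpha\le\alpha_1$ or
$\varphi(\alpha)\le h$. One evaluation thus compares any number with $v$. Find by
bisection a $v_0$ with $v\in[v_0,v_0+\zeta]$. Then propose uniform points $\alpha$
of $[v_0,v_0+2\zeta]$ until $\alpha-\zeta\le v<\alpha$. Each proposal succeeds
with probability $1/2$, which proves the first claim.

For the second claim, keep the definitions $a=\varphi(\alpha_0)-\min\varphi$ and
$b=h-\min\varphi$. Shallow moves now have $b=a\le A+\theta$. Deep moves have
$a>A$, and their $b$ has a conditional density at most $1/\theta$ supported in
$(0,2\theta)$. We check the three lemmas on which Lemma~\ref{lem:epoch} rests.

In Lemma~\ref{lem:density}, the inequality
$2ce^{-\Lambda/2}\le\eta\,ce^{-b/\theta}$ still holds on $(0,2\theta)$. The last
step of the move averages $e^{-\varphi/\theta}[\varphi']_+$ over
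$[\alpha-\zeta,\alpha]$. Since $[\varphi']_+$ is nondecreasing, at a point of $K$
this average is at most $e^{B\zeta/\theta}=e^{1/N}$ times the value at $\alpha$.
The density bound thus grows by a factor of at most $e$ over the epoch.

In Lemma~\ref{lem:good}, the additive constant $2$ in the exponents of
\eqref{eq:moment} and \eqref{eq:markov} becomes $3$, and the final bound
$e^{-\Lambda}$ is unchanged. A move from a point with $H\le\frac52\Delta$ stays in
$K$, and its last step adds at most $\theta/N$ to the objective. So
$H(x^{(n+1)})\le\frac72\Delta+\theta/N\le4\Delta$, and the induction goes through.

In Lemma~\ref{lem:compare}, the allowance $A$ for each coordinate becomes
$A+\theta$. On the event of Lemma~\ref{lem:good}, the additional rises contribute
at most $\theta$ in total. The term $dA$ is thus replaced by
$dA+(d+1)\theta\le2dA=\Delta/4$, and the proof of Lemma~\ref{lem:epoch} ends with
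the bound $\Delta/2$.
\end{proof}

\end{document}
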